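# How Small Can the Cutoff Be in Dynamic Combination of Autoregressions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic combinations of autoregressions are fitted in two stages. The context algorithm, with a cutoff $K_n$, estimates mixture weights from the discretized series, and least squares estimates the local models. We determine how large a cutoff $K_n=o(n)$ must be, for a fixed discretizer and trees of unrestricted depth. The estimator is consistent for every stationary ergodic series with finite variance and identifiable parameter if and only if $K_n\to\infty$. Necessity follows from a lower bound for bounded series whose discretization is a first order Markov chain. On a class of such series, the rate $n^{-1/2+o(1)}$ holds if and only if $\liminf K_n/\log n\ge 1/2$. Finally, an example with an unbalanced three-level discretizer shows that tuning by Gaussian AIC can be inconsistent, for any fixed penalty constant and even for i.i.d. data.

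Heading: Cutoffs for dynamic combination

## 1 Introduction

Variable length Markov chains (VLMC), which go back to Rissanen (1983), describe categorical data. Bühlmann and Ferrari (2003) apply them to a real-valued series $Y_t$ through a discretization $X_t\in\{0,\dots,N-1\}$. Their dynamic combination of autoregressions (DC-AR) approximates the conditional mean by

$$\mu_t(\theta)=\sum_{x=0}^{N-1}\Big(\phi_{x,0}+\sum_{j=1}^p\phi_{x,j}Y_{t-j}\Big)\,\mathbb P[X_t=x\mid X_{t-1},X_{t-2},\dots].\tag{1.1}$$

The probabilities are estimated by the context algorithm, and $\theta=(\phi_{x,j})$ is then estimated by least squares. Their Theorem 3.1 gives consistency under geometric $\beta$-mixing, $2+\kappa$ moments, growth conditions on the context tree, and a cutoff $K_n\sim C\log n$ with $C>2N+3$. Their numerical work uses a much smaller cutoff, half of a fixed $\chi^2$-quantile. They also suggest tuning by AIC and leave its justification open.

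We show how far the theorem extends towards these practical choices. Mixing, the growth conditions and the extra moment can all be dropped, and the cutoff may diverge arbitrarily slowly. But every fixed cutoff can fail, and so can AIC. The estimated weight at time $t$ is computed from a sample containing $X_t$, so spurious contexts correlate the regressor with the error. This resembles the many-instruments bias of two-stage least squares (Bekker, 1994). Here the instruments are overlapping words, selected from the responses themselves.

The closest earlier results concern the first stage. Bühlmann and Wyner (1999), Ferrari and Wyner (2003), Csiszár and Talata (2006) and Garivier and Leonardi (2011) prove consistency with thresholds or penalties of at least logarithmic order. Oliveira (2015) treats ergodic processes with almost surely continuous transition probabilities, using a different estimator. Bühlmann (2000) tunes the cutoff by resampling.

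Our positive result needs neither continuity nor a logarithmic threshold. Its proof uses the invertibility of the transform of Burrows and Wheeler (1994), whose use for universal coding and entropy estimation is due to Effros et al. (2002) and Cai, Kulkarni and Verdú (2004). Our negative results combine a sum of squares identity on the fitted tree with Poisson approximation for word counts (cf. Reinert, Schbath and Waterman, 2000).

## 2 The context algorithm and two-stage estimation

Let $\{Y_t\}$ be stationary and $X_t=q(Y_t)$, where $q$ is a fixed discretizer with $N\ge2$ values. It is *balanced* if it cuts at the quantiles $i/N$ of $Y_t$. Let $H_t\in\mathbb R^N$ be the unit vector indicating $X_t$, and put
$$P_t=\mathbb E[H_t\mid X_{t-1},X_{t-2},\dots],\qquad M_t=H_t-P_t .$$

### 2.1 Estimating the weights

Words $w=(w_1,\dots,w_k)$ are written backwards in time. We write $|w|=k$ for the length, $P(w)$ for the stationary probability and $w^-=(w_1,\dots,w_{k-1})$ for the parent. Define
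$$I(w)=\{k<t\le n:(X_{t-1},\dots,X_{t-k})=w\},\qquad n_w=|I(w)|,\qquad \hat P_w=n_w^{-1}\sum_{t\in I(w)}H_t .$$
Given a cutoff $K>0$, call a nonempty word $v$ *significant* if $n_v\ge2$ and
$$\Delta_v=n_v\,\mathrm{KL}(\hat P_v\,\|\,\hat P_{v^-})\ge K,$$
where KL is the Kullback–Leibler divergence.

The context algorithm prunes terminal nodes until all of them are significant. Its output $\hat\tau$ therefore consists of the empty word $\emptyset$ and all prefixes of significant words. Let $c_t$ be the longest $w\in\hat\tau$ with $t\in I(w)$. The estimated weights are $\hat P_t=\hat P_{c_t}$.

### 2.2 Estimating the local models

With initial values $Y_{1-p},\dots,Y_0$ given, put
$$W_t=(1,Y_{t-1},\dots,Y_{t-p})^T,\qquad Z_t=P_t\otimes W_t,\qquad \hat Z_t=\hat P_t\otimes W_t.$$
Let $\hat\theta$ be any minimizer of $\sum_{t=1}^n(Y_t-\theta^T\hat Z_t)^2$, and let $\hat\mu_t=\hat\theta^T\hat Z_t$. We call the parameter *identifiable* if $G=\mathbb E[Z_tZ_t^T]$ is nonsingular. The target is then $\theta_*=G^{-1}\mathbb E[Z_tY_t]$.

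This is the estimator of Bühlmann and Ferrari up to a linear reparameterization and two boundary conventions: we count only occurrences that have a successor, and we start the sum of squares at $t=1$.

Their algorithm has no depth limit, but their theorem cuts the tree at a depth $d_n$, which may grow like a power of $n$. Theorem 3.1 below also holds with any cut $d_n\to\infty$. The other results also hold if $d_n/\log n\to\infty$, since the cut is then inactive with probability tending to one. We claim no lower bounds for shallower cuts.

## 3 Theoretical properties of the cutoff

### 3.1 Consistency under ergodicity

**Theorem 3.1** *Let $\{Y_t\}$ be stationary and ergodic. Let the cutoffs, which may depend on the data, satisfy $K_n\to\infty$ and $K_n/n\to0$ almost surely. Then*
$$n^{-1}\sum_{t=1}^n|\hat P_t-P_t|_1^2\to0\quad\text{almost surely}.$$
*If moreover $\mathbb EY_t^2<\infty$ and $G$ is nonsingular, then $\hat\theta\to\theta_*$ almost surely.*

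Proofs of all theorems are in Appendix B.

### 3.2 A lower bound and a matching upper bound

Let $\mathcal M$ be the class of series $Y_t=\psi(X_{t-1},X_t,U_t)$, with their discretizers, such that:

- $\{X_t\}$ is a stationary Markov chain with strictly positive transition matrix $Q$;
- $\{U_t\}$ is i.i.d. and independent of $\{X_t\}$;
- $\psi$ is bounded, $q(Y_t)=X_t$, and $G$ is nonsingular.

These series satisfy assumptions (B1)–(B3) of Bühlmann and Ferrari.

**Theorem 3.2** *Let $N\ge2$, $p\ge0$ and $0<\epsilon\le1$. There are a series in $\mathcal M$, with balanced discretizer and zero conditional mean, and a constant $c>0$ with the following property. For all deterministic cutoffs with $\limsup K_n/\log n<1/(2+2\epsilon)$,*
$$\mathbb P\big[\,|\hat\theta-\theta_*|\ge c\,e^{-(1+\epsilon)K_n}\big]\to1 .$$
*The same lower bound holds for the root mean squared error $(n^{-1}\sum_t\hat\mu_t^2)^{1/2}$ of the fitted values.*

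The exponent cannot be improved on $\mathcal M$.

**Theorem 3.3** *Consider a series in $\mathcal M$ and deterministic cutoffs with $K_n=o(n)$ and $\liminf K_n/\log n\ge C>0$. Then for every $\epsilon>0$,*
$$\hat\theta-\theta_*=O_P\big(n^{-\min(C,1/2)+\epsilon}\big).$$

Thus, for $K_n\sim C\log n$ with $0<C<1/2$, the worst-case rate exponent on $\mathcal M$ is exactly $C$. Applying Theorem 3.2 along subsequences, we obtain two characterizations.

**Corollary 3.4** *Fix $N\ge2$, $p\ge0$ and deterministic cutoffs $K_n=o(n)$.*

*(a) The estimator is consistent for all stationary ergodic series with finite variance and nonsingular $G$ if and only if $K_n\to\infty$.*

*(b) Its error is $O_P(n^{-1/2+\epsilon})$ for all $\epsilon>0$ and all series in $\mathcal M$ if and only if $\liminf K_n/\log n\ge1/2$.*

## 4 Model selection by AIC

Least squares corresponds to the Gaussian likelihood. With RSS the residual sum of squares, the criterion of Bühlmann and Ferrari is then the case $a=2$ of
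$$AIC_a=n\log(\mathrm{RSS}/n)+a\{N(p+1)+(N-1)\,\mathrm{card}(\hat\tau)\}.$$
Here $\mathrm{card}(\hat\tau)$ counts the contexts, so it is at most the number $|\hat\tau|$ of nodes.

**Theorem 4.1** *Let $a>0$ and $p\ge0$. There are a bounded series with zero conditional mean, a three-level quantile discretizer $q$, a fixed cutoff $K$ and a constant $c>0$ such that the following holds with probability tending to one. Every least squares DC-AR fit whose $AIC_a$ is at most that of the candidate $(q,p,K)$ satisfies*
$$n^{-1}\sum_{t=1}^n\hat\mu_t^2\ge c .$$
*The series can be taken i.i.d., or alternatively in $\mathcal M$ with $\theta_*=0$.*

Any AIC search containing this candidate thus gives inconsistent fitted values, whatever other discretizers, orders and cutoffs it contains. For the series in $\mathcal M$, searching over the cutoff alone makes $\hat\theta$ inconsistent. By Theorem 3.1, the latter search is repaired by restricting it to an interval $[K_n,K_n']$ with $K_n\to\infty$ and $K_n'=o(n)$.

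The example is non-Gaussian. Its top cell has a small probability $\delta$ and carries nearly all the variance. Spurious contexts reduce $n\log\mathrm{RSS}$ by at least a constant times $n\delta^2$, while the tree has only $n\cdot o(\delta^2)$ nodes.

## 5 Conclusions

Among sublinear cutoffs, divergence is exactly what universal consistency requires. A nearly parametric rate throughout $\mathcal M$ requires $\frac12\log n$ to first order, whatever the number of discretization levels. The Gaussian AIC need not keep the cutoff large enough even for consistency. These lower bounds concern the two-stage estimator, not all estimators, and they say nothing about the size of its bias in a particular finite sample.

## Appendix A: Properties of the context algorithm

### A.1 Identities on the tree

Let $\tau$ be a prefix-closed set of words with $n_w\ge1$, and define $c_t$ from $\tau$ as in section 2.1. Sums over $v$ run over $\tau\setminus\{\emptyset\}$. For any quantities $a_w$,
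$$a_{c_t}=a_\emptyset+\sum_v(a_v-a_{v^-})\mathbf 1_{[t\in I(v)]}.\tag{A.1}$$
Taking $a_w=\log\hat P_w(X_t)$ and summing over $t$ gives
$$\Lambda(\tau):=\sum_t\log\hat P_{c_t}(X_t)=\Lambda(\{\emptyset\})+\sum_v\Delta_v.\tag{A.2}$$
For real numbers $y_t$, let $\bar y_w$ be their average over $I(w)$, and put $\hat y_t=\bar y_{c_t}$. Taking $a_w=2\bar y_wy_t-\bar y_w^2$ gives
$$\sum_t(2\hat y_ty_t-\hat y_t^2)=n\bar y_\emptyset^2+\sum_vn_v(\bar y_v-\bar y_{v^-})^2.\tag{A.3}$$
Finally, $n_v\hat P_v\le n_{v^-}\hat P_{v^-}$ coordinatewise, so
$$\Delta_v\le n_v\log(n_{v^-}/n_v)\le n_{v^-}/e.\tag{A.4}$$

### A.2 Sorting the pasts

Sort the times $t=1,\dots,n$ lexicographically by their pasts $(X_{t-1},\dots,X_1)$, placing a word before its extensions. Each $I(w)$ is an interval in this order. For vectors $R_1,\dots,R_n$, let $\mathrm{TV}(R)$ be the sum of the $\ell_1$-distances between neighbours in this order.

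**Lemma A.1** *For every sample, $\mathrm{TV}(\hat P)\le14n\,(n^{-1}+K^{-1/2}+Ne^{-\sqrt K})^{1/2}$.*

*Proof.* Let $m$ be the number of leaves of $\hat\tau$. Leaves have disjoint sets $I(v)$, so at most $n/\sqrt K$ of them have $n_v\ge\sqrt K$.

Any other leaf $v\ne\emptyset$ has $\mathrm{KL}(\hat P_v\|\hat P_{v^-})>\sqrt K$. Hence $I(v)$ contains a time $t$ with $\hat P_{v^-}(X_t)<e^{-\sqrt K}$. For a fixed $x$, the maximal sets $I(w)$ with $\hat P_w(x)<e^{-\sqrt K}$ are disjoint. Together they contain at most $ne^{-\sqrt K}$ times with $X_t=x$. Therefore
$$m\le1+n/\sqrt K+Nne^{-\sqrt K}.$$

By (A.1),
$$\mathrm{TV}(\hat P)\le2\sum_v|\hat P_v-\hat P_{v^-}|_1\le4\sum_v(1-n_v/n_{v^-}).$$
At most $2m$ edges leave nodes with several children. The other edges form at most $2m$ maximal chains. A chain from $a$ down to $b$ contributes at most $\log(n_a/n_b)\le\sqrt{n_a-n_b}$ to the last sum. The sets $I(a)\setminus I(b)$ are disjoint, so Cauchy–Schwarz gives $\mathrm{TV}(\hat P)\le4(2m+\sqrt{2mn})\le14\sqrt{mn}$. $\square$

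Cutting the tree at a given depth does not increase $m$, so the bound remains valid after a cut.

**Lemma A.2** *Let $\{X_t\}$ be stationary and ergodic with entropy rate $h$. Almost surely, all arrays $R_t=R_{n,t}\in[0,1]^N$ with $\mathrm{TV}(R)=o(n)$ satisfy*
$$\sum_t\{\log R_t(X_t)+1-|R_t|_1\}\le-nh+o(n).$$

*Proof.* Split the sorted times into consecutive blocks $B$ of a fixed length $b$, the last possibly shorter. Let $f_B$ be the empirical law of $X_t$ on $B$, and put $S=-\sum_B|B|\sum_xf_B(x)\log f_B(x)$. Let $R^B(x)=\max_{t\in B}R_t(x)$. Then
$$\sum_xf_B(x)\log\{R^B(x)/f_B(x)\}\le|R^B|_1-1.$$
For $t\in B$, the norm $|R^B|_1$ exceeds $|R_t|_1$ by at most the variation within $B$. So the sum in the lemma is at most $-S+b\,\mathrm{TV}(R)$.

The map from $X_1^n$ to the list of symbols $X_t$ in sorted order is at most $(n+1)$-to-one. To see this, sort the times $1,\dots,n+1$ and specify the rank of $n+1$. Time 1 has rank 1, and
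$$\mathrm{rank}(t+1)=2+\#\{r\le n:X_r<X_t\}+\#\{r\le n:X_r=X_t,\ \mathrm{rank}(r)<\mathrm{rank}(t)\}.$$
This recovers $X_1,X_2,\dots$ in turn, and is the Burrows–Wheeler inversion.

A block has at most $(b+1)^N$ possible empirical laws $f$, and the strings with law $f$ have total probability at most one under i.i.d. sampling from $f$. Hence
$$\sum_{x_1^n}e^{-S(x_1^n)}\le(n+1)(b+1)^{N\lceil n/b\rceil}=:A_n.$$
As in Barron (1985), Markov's inequality and Borel–Cantelli give $e^{-S}\le n^2A_nP(X_1^n)$ eventually. By the Shannon–McMillan–Breiman theorem, $\liminf S/n\ge h-N\log(b+1)/b$ almost surely. Let $b\to\infty$. $\square$

### A.3 Word counts in Markov chains

Now let $\{X_t\}$ be a stationary Markov chain with $\gamma=\min Q>0$. Write $X_t=\Phi(X_{t-1},V_t)$ with i.i.d. uniform $V_t$, where $\Phi(\cdot,V_t)\equiv0$ if $V_t\le\gamma$. We call such a time a *reset*.

Put $\lambda_w=nP(w)$ and $\ell=\lceil A\log n\rceil$, with $A$ a large constant. Two given windows of length $\ell$ agree with probability at most $(1-\gamma)^\ell$, even if they overlap. Thus, with probability $1-O(n^{-3})$, no word of length $\ell$ is repeated and $\hat\tau$ has depth less than $\ell$. Note also that $\sum_{1\le|w|\le\ell}\lambda_w=n\ell$.

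For $v=wu$ with $w\ne\emptyset$, put $\pi=Q(w_1,\cdot)$ and $n'=n_w-n_v$. Let $P'$ be the empirical law of $X_t$ on $I(w)\setminus I(v)$, and let $\Delta_v'=n'\mathrm{KL}(P'\|\hat P_w)$. Then
$$\Delta_v+\Delta'_v\le\Gamma_v:=n_v\mathrm{KL}(\hat P_v\|\pi)+n'\mathrm{KL}(P'\|\pi),\tag{A.5}$$
because the difference is $n_w\mathrm{KL}(\hat P_w\|\pi)$.

We use the following bound of Agrawal (2020, Theorem I.3). The empirical law $\hat\pi_m$ of $m$ i.i.d. draws from any law $\pi$ on $N$ points satisfies
$$\mathbb E\exp\{s\,m\,\mathrm{KL}(\hat\pi_m\|\pi)\}\le(1-s)^{-(N-1)},\qquad0\le s<1.\tag{A.6}$$

**Lemma A.3** *For $0<s<1$ and $w\neq\emptyset$,*
$$\mathbb P[wu\text{ is significant}]\le C_s(\log n)^2\min(1,\lambda_w)e^{-sK}.$$

*Proof.* We combine peeling, as in Garivier and Leonardi (2011), with the reverse submartingale property of $\mathrm{KL}(\hat\pi_m\|\pi)$, which follows from convexity (cf. Manole and Ramdas, 2023).

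Choose $\rho>1$ and $s'$ with $s\rho<s'<1$. Doob's inequality and (A.6) give
$$\mathbb P\big[\max_{m_0\le m\le\rho m_0}m\,\mathrm{KL}(\hat\pi_m\|\pi)\ge z\big]\le Ce^{-s'z/\rho}.$$
Covering $[1,n]$ by $O(\log n)$ such ranges yields $\mathbb E\exp\{s\max_{m\le n}m\,\mathrm{KL}(\hat\pi_m\|\pi)\}=O(\log n)$.

Membership of $t$ in $I(wu)$ or in $I(w)\setminus I(wu)$ is decided before $X_t$ is drawn. We may therefore draw the symbols at these times from two independent i.i.d. lists with law $\pi$. The event $\{n_w\ge1\}$ is independent of both lists and has probability at most $\min(1,\lambda_w)$. Now apply (A.5) and Markov's inequality. $\square$

Define the table $T_w(u,x)=\#\{t\in I(wu):X_t=x\}$. It determines $n_w,\hat P_w,n_{wu}$ and $\hat P_{wu}$, unless $w=(X_{|w|},\dots,X_1)$. There are only $\ell$ such boundary words of length at most $\ell$, and they are absorbed in the error terms below. Let $T_w^\circ$ be a table of independent Poisson variables with means $nP(wu)Q(w_1,x)$.

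**Lemma A.4** *There are $\kappa>0$ and deterministic sets $\mathcal E_n$ of words, with $\sum_{w\in\mathcal E_n}\lambda_w=O(n^{1-\kappa})$, such that for any deterministic $[0,1]$-valued functions $\varphi_w=\varphi_{n,w}$,*
$$\sum_w\varphi_w(T_w)=\sum_w\mathbb E\varphi_w(T_w^\circ)+O_P(\sqrt n\log^2n).$$
*The sums run over $w\notin\mathcal E_n$ with $1\le|w|\le\ell$ and $\lambda_w\le\log^2n$.*

*Proof.* Put $j_n=\log n/(5\log(1/\gamma))$. Let $\mathcal E_n$ consist of the words of length at most $\ell$ that agree with a proper shift of themselves on an overlap longer than $j_n$. For a given length, an overlap of $j$ symbols has probability at most $(1-\gamma)^j$. This proves the bound on $\mathcal E_n$.

We use Theorem 2 of Arratia, Goldstein and Gordon (1989). Consider indicators $J_\alpha$ with means $p_\alpha$ and neighbourhoods $B_\alpha\ni\alpha$. Their joint law is within total variation $4(b_1+b_2+b_3)$ of independent Poisson variables with the same means, where
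$$b_1=\sum_\alpha\sum_{\beta\in B_\alpha}p_\alpha p_\beta,\quad b_2=\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\mathbb EJ_\alpha J_\beta,\quad b_3=\sum_\alpha\mathbb E\big|\mathbb E[J_\alpha-p_\alpha\mid J_\beta,\beta\notin B_\alpha]\big|.$$
Take $J_{t,u,x}=\mathbf 1_{[t\in I(wu),X_t=x]}$, with neighbourhoods $|t'-t|\le A'\log n$.

For $w\notin\mathcal E_n$, occurrences at two distinct times have joint probability $O(n^{1/5}P(w)^2)$. Hence $b_1+b_2=O(\lambda_wn^{-3/4})$. Conditioning on the chain at distance at least $d$ on both sides of a window changes probabilities in the window by a factor $1+O((1-\gamma)^d)$. So $b_3=O(\lambda_w/n)$ for large $A'$. Replacing $n-|w|-1$ by $n$ in the Poisson means costs $O(\lambda_w\ell/n)$. Summing over $w$, the expectation of the left side differs from the Poisson sum by $O(n^{1/4}\log n)$.

Changing one symbol affects $O(\ell^2)$ tables. Resampling $X_0$ or one $V_t$ changes symbols only until the next reset. The Efron–Stein inequality therefore bounds the variance by $O(n\ell^4)$. $\square$

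## Appendix B: Proofs

### Proof of Theorem 3.1

Fix $k$. Let $P_t^{(k)}=\mathbb E[H_t\mid X_{t-1},\dots,X_{t-k}]$ and $h_k=-\mathbb E\log P_t^{(k)}(X_t)$. Let $\tau_k$ contain all words with $|w|\le k$ and $n_w\ge1$.

A word in $\tau_k\setminus\hat\tau$ has $\Delta_v\le\max(K_n,\log n)$. By (A.2) and the ergodic theorem,
$$\Lambda(\hat\tau)\ge\Lambda(\tau_k)-N^{k+1}\max(K_n,\log n)=-nh_k+o(n).$$

Put $R_t(x)=\{\hat P_t(x)P_t^{(k)}(x)\}^{1/2}$, so that $\sum_t\log R_t(X_t)\ge-nh_k+o(n)$. Since $\mathrm{TV}(P^{(k)})=O(1)$, Lemma A.1 gives
$$\mathrm{TV}(R)\le\big[Nn\{\mathrm{TV}(\hat P)+\mathrm{TV}(P^{(k)})\}\big]^{1/2}=o(n).$$
Lemma A.2 and the Hellinger bound $|\hat P_t-P_t^{(k)}|_1^2\le8(1-|R_t|_1)$ now yield
$$\limsup_n\,n^{-1}\sum_t|\hat P_t-P_t^{(k)}|_1^2\le8(h_k-h).$$
Also $n^{-1}\sum_t|P_t^{(k)}-P_t|_1^2\to\mathbb E|P_0^{(k)}-P_0|_1^2$. Both right sides vanish as $k\to\infty$, which proves the first claim. None of the null sets used depends on the cutoffs.

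Let $F_t=Y_t^2+|W_t|^2$. For every $b>0$,
$$\limsup_n\,n^{-1}\sum_t|\hat P_t-P_t|_1F_t\le2\,\mathbb E[F_0\mathbf 1_{[F_0>b]}],$$
so the left side is zero. Hence $n^{-1}\sum\hat Z_t\hat Z_t^T\to G$ and $n^{-1}\sum\hat Z_tY_t\to\mathbb E[Z_tY_t]$. $\square$

### The form of the examples

Theorems 3.2 and 4.1 both use
$$Y_t=\xi^TM_t+\eta U_t,\qquad Q=(1-\eta)Q_0+\eta I,\tag{B.1}$$
with $U_t$ uniform on $[-1,1]$ and $Q$ reversible. Thus $P(wu)=P(w)Q(w_{|w|},u)$, and $Y_t$ has conditional mean zero given the past.

If $\eta>0$ and $Q$ is nonsingular, then $G$ is nonsingular. Indeed, given $\{X_t\}$ the variables $Y_{t-j}$ are independent and nondegenerate. So $\theta^TZ_t=0$ almost surely forces $\sum_x\phi_{x,j}P_t(x)=0$ for each $j$, and hence $\theta=0$. In this case $\theta_*=0$.

For any series in $\mathcal M$, the matrix $Q$ is nonsingular, so none of its rows is the stationary law. Consequently, if $K_n=o(n)$, all one-letter words are significant except with exponentially small probability.

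### Proof of Theorem 3.2

**Step 1: the series.** Let $\xi=(0,1,\dots,N-1)^T$, $z=(-1,1,0,\dots,0)^T$ and
$$Q_0=\mathbf 1\mathbf 1^T/N+(1/N-f_0)zz^T.$$
Choose $0<f_0<1/N$ so small that $(1-f_0)^2(1+\epsilon/4)>1$. For $0<\eta<1$, the matrix $Q$ in (B.1) is symmetric and positive definite, and has positive entries. Put $f=Q(0,1)\le f_0$.

Every coordinate of $Q_0\xi$ is within $1/N-f_0<1/2$ of $(N-1)/2$. For small $\eta$ we therefore have $|Y_t-X_t+(N-1)/2|<1/2$. Since $X_t$ is uniform, the balanced discretizer returns $X_t$.

**Step 2: spurious contexts.** Let $k=\max(K_n,k_0)$, where $B$ and then $k_0$ will be chosen large. Consider the words $w=w'0$ with $\lambda_{w'}\le Bk<\lambda_{(w')^-}$. The probabilities of the words $w'$ sum to one, so there are at least $n/(Bk)$ of them. Each $w$ has $\gamma^2Bk\le\lambda_w\le Bk$ and $|w|\le\ell$.

Call $w$ *good* if its child $v=w1$ satisfies
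$$n_v\ge2,\qquad\Delta_v\ge k,\qquad n_v\{\xi^T(\hat P_v-\hat P_w)\}^2\ge1.$$
We bound the probability of this event for $T_w^\circ$ by a change of measure. Row 1 has means $\lambda_wf\pi$. Replace them by $\lambda_wf\pi^s$, where $\pi^s=\pi+sz$ and $s>0$ solves
$$\lambda_wf\,\mathrm{KL}(\pi^s\|\pi)=(1+\epsilon/4)k.$$
For large $B$, these values of $s$ lie in a compact subinterval of $(0,\gamma)$ that does not depend on $k$, and this interval tends to zero as $B\to\infty$.

Under the new law, the successor distribution of the parent is $\pi^{fs}$. Moreover,
$$\mathrm{KL}(\pi^s\|\pi^{fs})/\mathrm{KL}(\pi^s\|\pi)\to(1-f)^2\qquad(s\to0).$$
Fix $B$ so that this ratio exceeds $(1+\epsilon/4)^{-1}$ by a fixed margin.

All entries of the table have means of order $k$. The law of large numbers therefore gives the following, uniformly in $w$ and with new probability tending to one as $k\to\infty$:

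- $\Delta_v\ge k$;
- $n_v$ and $n_v\{\xi^T(\hat P_v-\hat P_w)\}^2$ are of order $k$;
- the log-likelihood ratio of the new to the old law is at most $(1+\epsilon/2)k$.

For large $k_0$, the table $T_w^\circ$ is thus good with probability at least $\frac12e^{-(1+\epsilon/2)k}$.

Only $o(n/k)$ of our words are in $\mathcal E_n$. By Lemma A.4, the number $N_{\rm good}$ of good words satisfies
$$N_{\rm good}\ge\frac n{4Bk}e^{-(1+\epsilon/2)k}-O_P(\sqrt n\log^2n)\ge c\,ne^{-(1+\epsilon)K_n}$$
with probability tending to one. Here we used that $ne^{-(1+\epsilon)K_n}$ exceeds $\sqrt n$ by a power of $n$.

**Step 3: the second stage.** Apply (A.3) to $y_t=\xi^TM_t$. If $\hat\tau$ contains all one-letter words, then $\hat y_t=\xi^T(\hat P_t-P_t)$ for $t\ge2$. Also $\bar y_v-\bar y_{v^-}=\xi^T(\hat P_v-\hat P_{v^-})$ for $|v|\ge2$. Hence $\sum_t\hat y_ty_t\ge N_{\rm good}/2$. Now
$$\sum_t(\xi^T\hat P_t)Y_t=\sum_t\hat y_ty_t+\sum_t(\xi^TP_t)y_t+\eta\sum_t(\xi^T\hat P_t)U_t+O(1).$$
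The second sum on the right is a martingale with bounded increments. Given $\{X_t\}$, the third has independent, bounded, centred terms. Both are $O_P(\sqrt n)$.

By the normal equations and the boundedness of $\hat Z_t$,
$$\sum_t(\xi^T\hat P_t)Y_t=\sum_t(\xi^T\hat P_t)\hat\mu_t\le Nn\Big(n^{-1}\sum_t\hat\mu_t^2\Big)^{1/2}\le Cn|\hat\theta|.$$
Since $\theta_*=0$, both lower bounds follow. $\square$

### Proof of Theorem 3.3

Fix $0<s<1$ and put $b_n=e^{-sK_n}$. The symbol $\lesssim$ hides constants and powers of $\log n$. The argument is of the stability type (cf. Bousquet and Elisseeff, 2002). Lemma A.3 gives
$$\mathbb E|\hat\tau|\lesssim1+nb_n.\tag{B.2}$$

**Step 1: stability of the tree.** Let $X^{(t)}$ be the chain with $V_t$ replaced by an independent copy $V_t'$, and let $\hat\tau^{(t)}$ be its tree. With probability $1-O(n^{-3})$, any $\ell$ consecutive times in $[-4\ell,n+4\ell]$ contain a reset. In that case $X^{(t)}$ and $X$ agree outside $[t,t+\ell]$.

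For $|w|\le\ell$, let $n_w^*$ count the $t\le n$ such that, in $X$ or $X^{(t)}$, some time in $[t,t+2\ell+1]$ is preceded by $w$. Only these $t$ can change the significance of a child of $w$.

On the reset event, the summands of $n_w^*$ coincide with indicators that depend only on $(V_r,V_r')$, $|r-t|\le4\ell$, and have means $O(\ell P(w))$. Split them into $O(\ell)$ classes of independent indicators. Chernoff's bound and a union bound show that $n_w^*\lesssim1+\lambda_w$ for all $|w|\le\ell$, with probability $1-O(n^{-3})$.

The pair $(X,X^{(t)})$ is exchangeable. So $\mathbb P[\hat\tau^{(t)}\ne\hat\tau]$ is at most twice the probability that some word is significant for $X$ but not for $X^{(t)}$. By Lemma A.3,
$$\sum_t\mathbb P[\hat\tau^{(t)}\ne\hat\tau]\lesssim1+\sum_{1\le|w|\le\ell}(1+\lambda_w)\min(1,\lambda_w)b_n\lesssim1+nb_n.\tag{B.3}$$

**Step 2: linear terms.** Let $g_t$ be a fixed bounded $\mathbb R^N$-valued function of $X_{t-p-1},\dots,X_t$, and put $D_t=\hat P_t-P_t$. Define
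$$L=\sum_{w\in\hat\tau}\frac1{n_w}\Big(\sum_{t\in I(w)}M_t\Big)^T\sum_{r:c_r=w}g_r=\sum_tM_t^T\omega_t,\qquad\omega_t=\sum_{w\in\hat\tau:\,t\in I(w)}\frac1{n_w}\sum_{r:c_r=w}g_r.$$
If $\hat\tau$ contains all one-letter words, then $\sum_tD_t^Tg_t=L+O(1)$. We always have $|\omega_t|=O(n)$, and $|\omega_t|\lesssim1$ if the depth is at most $\ell$.

Let $L^{(t)}$ and $\omega_t^{(t)}$ be computed from $X^{(t)}$. Suppose that the two trees agree and have depth at most $\ell$, and that the two chains agree outside $[t,t+\ell]$. Then $n_w$ and the two inner sums in $L$ change for only $O(\ell^2)$ words, each by $O(\ell)$. These sums are $O(n_w)$, and the past at time $t$ is unchanged. Therefore
$$|L-L^{(t)}|\lesssim1,\qquad|\omega_t-\omega_t^{(t)}|\lesssim\sum_{w\in\hat\tau:\,t\in I(w)}1/n_w.$$
The last expression sums over $t$ to $|\hat\tau|$.

Let $\chi(y)$ be $y/\sqrt n$ clipped to $[-1,1]$. Since $\mathbb E[M_t\mid X^{(t)}]=0$,
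$$\begin{aligned}\mathbb E[L\chi(L)]&=\sum_t\mathbb E\,M_t^T\{\omega_t\chi(L)-\omega_t^{(t)}\chi(L^{(t)})\}\\&\lesssim\sqrt n+\mathbb E|\hat\tau|+\sum_t\mathbb P[\hat\tau^{(t)}\ne\hat\tau].\end{aligned}$$
The exceptional events of probability $O(n^{-3})$ contribute $O(1/n)$. As $|L|\le L\chi(L)+\sqrt n$, the bounds (B.2) and (B.3) give
$$\mathbb E|L|\lesssim\sqrt n+nb_n.\tag{B.4}$$

**Step 3: least squares.** Applying (A.3) to the coordinates of $M_t$ gives $\sum|D_t|^2\le2\sum D_t^TM_t+O(1)$. Thus (B.4) with $g_t=M_t$ also controls $\sum|D_t|^2$.

Each coordinate of $\sum_t\hat Z_t(Y_t-\theta_*^T\hat Z_t)$ is the sum of three terms:

- a coordinate of $\sum_tZ_t(Y_t-\theta_*^TZ_t)$, which is $O_P(\sqrt n)$ by centring and geometric mixing;
- a term $\sum_tD_t^T\tilde g_t$, with $\tilde g_t$ a bounded function of $X_{t-p-1},\dots,X_t$ and $U_{t-p},\dots,U_t$;
- a remainder $O(\sum_t|D_t|^2)$.

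Given $X$, the $\tilde g_t$ are finitely dependent and the $D_t$ are fixed. Replacing $\tilde g_t$ by $g_t=\mathbb E[\tilde g_t\mid X]$ therefore costs $O_P(\sqrt n)$, and (B.4) applies.

Finally, $n^{-1}\sum\hat Z_t\hat Z_t^T\to G$ by the proof of Theorem 3.1. So $\hat\theta-\theta_*$ is $O_P(n^{-1/2}+b_n)$ up to a power of $\log n$. Take $s$ close to one. $\square$

### Proof of Theorem 4.1

Let $\delta>0$ be small. The constants $c,C$ do not depend on $\delta$ or $\eta$, and we let $n\to\infty$ with both fixed. In (B.1), take $N=3$, let every row of $Q_0$ be $((1-\delta)/2,(1-\delta)/2,\delta)$, and put
$$\xi=(0,\delta,1)^T,\qquad0\le\eta\le\delta^4,\qquad K=2\log\frac1{2\delta}.$$
Transitions into 0 and 1 have probabilities in $[1/3,1/2]$, and transitions into 2 have probabilities in $[\delta/2,2\delta]$.

With $y_t=\xi^T(H_t-\mathbb EH_t)$ we have $|Y_t-y_t|\le2\eta$ and $\mathbb EY_t^2\le2\delta$. Cutting at the quantiles $(1-\delta)/2$ and $1-\delta$ returns $X_t$. The series is i.i.d. if $\eta=0$, and it belongs to $\mathcal M$ if $\eta>0$.

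Each added letter multiplies $\lambda_w$ by at most $1/2$. Hence the words with $\lambda_w\in(z,2z]$ are prefix-free, and
$$\sum_{w:\,z<\lambda_w\le2z}\lambda_w\le n\qquad(z>0).\tag{B.5}$$

**Step 1: the gain in fit.** Read a random past until $\lambda_w\le9/\delta$ for the first time. The last letter is 2 with probability at most $2\delta\{1+\log_2(2/\delta)\}<1/2$. Otherwise $\lambda_w\ge3/\delta$. So at least $n\delta/18$ words have $\lambda_w\in[3/\delta,9/\delta]$.

For such a word, consider three independent events for $T_w^\circ$:

- the entry $(2,2)$ equals 2;
- the other entries of row 2 and column 2 vanish;
- the remaining entries total at least $1/\delta$.

Their probabilities are at least $c\delta^2$, $c$ and $1/2$. When all three occur, $v=w2$ has $\Delta_v=2\log(n_w/2)\ge K$ and $\bar y_v-\bar y_w\ge1-3\delta$.

By Lemma A.4, $\hat\tau$ contains at least $cn\delta^3$ such words with probability tending to one. Then (A.3) gives $\sum(y_t-\hat y_t)^2\le\sum y_t^2-cn\delta^3$. The sequence $\hat y_t$ is linear in $\hat P_t$, so it is a feasible DC-AR fit. Replacing $y_t$ by $Y_t$ costs $O(n\delta^4)$. Thus, with probability tending to one, the candidate satisfies
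$$\log\Big(\mathrm{RSS}\Big/\sum_tY_t^2\Big)\le-c\delta^2.\tag{B.6}$$

**Step 2: probabilities of significance.** Let $r_{w,u}$ be the probability that $v=wu$ is significant in $T_w^\circ$, and write $\lambda=\lambda_w$. We claim that for an absolute constant $c_0>0$,
$$r_{w,u}\le\lambda^2\delta^3\quad(\lambda\le1),\qquad r_{w,u}\le C\lambda\delta^{2+c_0}\quad(\lambda>1).\tag{B.7}$$
Given $n_v$ and $n'$, row $u$ and the sum of the other rows are independent multinomials. By (A.6) with $s=0.999$,
$$\mathbb P[\Gamma_v\ge z]\le Ce^{-sz}.\tag{B.8}$$

*Case $\lambda\le1$.* By (A.4), significance requires $n_w\ge m=\lceil eK\rceil$. This has probability at most $\lambda^m/m!\le\lambda^2\delta^3$ for small $\delta$.

*Case $u=2$, $1<\lambda\le\delta^{-1/4}$.* The event $n_v\ge3$ has probability at most $(2\lambda\delta)^3\le8\delta^{9/4}$. If $n_v=2$, then (A.4) forces $n_w\ge1/\delta$, which has probability at most $(e\lambda\delta)^{1/\delta}\le\delta^3$.

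*Case $u=2$, $\lambda>\delta^{-1/4}$.* By (A.5) and (B.8), $r_{w,u}\le C\delta^{2s}\le C\lambda\delta^{2s+1/4}$.

*Case $u\in\{0,1\}$, $\lambda>1$.* Put $\varphi=n_v/n_w$. If $\varphi<1/100$, then (A.4) forces $n_w\ge16K$. Given $n_w$, the count $n_v$ is binomial with success probability at least $1/3$. Hoeffding's inequality bounds the probability of this possibility by $e^{-2K}=16\delta^4$.

Suppose instead that $\varphi\ge1/100$. Let $m_x$ be the total of column $x$, and let $\varphi_x$ be the fraction of it in row $u$. Then $\sum_xm_x(\varphi_x-\varphi)=0$, and
$$\Delta_v=\sum_xm_x\varphi_x\log\frac{\varphi_x}\varphi\le\frac1\varphi\sum_xm_x(\varphi_x-\varphi)^2,$$
$$\Delta'_v=\sum_xm_x(1-\varphi_x)\log\frac{1-\varphi_x}{1-\varphi}\ge\frac12\sum_xm_x(\varphi_x-\varphi)^2.$$
The second inequality holds because $(z\log z)''\ge1$ on $(0,1]$. So $\Delta_v'\ge\Delta_v/200$, and significance implies $\Gamma_v\ge1.005K$. Since $1.005s>1$, the bound (B.8) completes the proof of (B.7).

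**Step 3: the size of the tree.** By (B.5), at most $6n\delta^3$ words have a parent with $\lambda>\delta^{-3}$. Every other non-root node of $\hat\tau$ is a prefix of a significant word $wu$ with $\lambda_w\le\delta^{-3}$. Such a word accounts for at most
$$a_w=1+\log_2(\delta^{-3}/\lambda_w)$$
of these nodes.

We may restrict to $|w|\le\ell$, where $a_w=O(\log n)$. Parents in $\mathcal E_n$ contribute $o_P(n)$, because $\mathbb P[n_w\ge1]\le\lambda_w$. Lemma A.4 with rescaled weights, followed by (B.7) and (B.5) on dyadic ranges, gives
$$|\hat\tau|\le6n\delta^3+\sum_{w:\,\lambda_w\le\delta^{-3}}\sum_ua_wr_{w,u}+o_P(n)\le Cn\delta^{2+c_0}\log^2(1/\delta)+o_P(n).$$

**Step 4: the selected fit.** Given $a$, choose $\delta$ so small that the penalty from Step 3 is less than half of the gain in (B.6). With probability tending to one, the candidate then has
$$AIC_a\le n\log\Big(n^{-1}\sum_tY_t^2\Big)-cn\delta^2.$$
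Penalties are nonnegative, so every fit with no larger criterion has $\mathrm{RSS}\le e^{-c\delta^2}\sum_tY_t^2$. Least squares is an orthogonal projection, and therefore
$$n^{-1}\sum_t\hat\mu_t^2=n^{-1}\Big(\sum_tY_t^2-\mathrm{RSS}\Big)\ge(1-e^{-c\delta^2})\,n^{-1}\sum_tY_t^2.$$
The right side converges to a positive constant. $\square$
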